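# Truthful Approximation Schemes for Dynamic Advertising Auctions with Separable Selling Probabilities or a Fixed Number of Slots

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the dynamic advertising auction of Menache, Ozdaglar, Srikant and Acemoglu, in which advertisers compete for slots over many periods and leave once they make a sale. For one slot, an index rule maximizes revenue. For several slots, the known options are an exponential-size dynamic program or a constant-factor approximation. We give a randomized mechanism that is truthful in expectation and earns a $1-\varepsilon$ fraction of the optimal revenue in two cases: separable selling probabilities with any number of slots, and arbitrary selling probabilities with a fixed number of slots. For fixed $\varepsilon$, its expected running time is polynomial in the input length and the number of periods, with an exponent independent of $\varepsilon$. The value distributions need not be regular. When both restrictions are dropped, the optimal revenue is NP-hard to approximate within some constant factor, even for two periods.

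## 1. INTRODUCTION

An advertiser with one item to sell needs advertising space only until the item is sold. A website that serves many such advertisers therefore faces a scheduling problem: today's assignment of slots determines who will still be present tomorrow.

Menache, Ozdaglar, Srikant and Acemoglu [12] reduced revenue maximization in this setting to stochastic scheduling. For a single slot and regular value distributions, they proved that it is optimal to rank advertisers by selling probability times virtual valuation (the $q\nu$ rule). For several slots they showed that this rule can be suboptimal. Their characterization of the optimum then requires a dynamic program over all subsets of advertisers, together with a monotonicity condition that they checked numerically.

In this paper, we solve the multi-slot problem to any fixed accuracy in expected polynomial time, provided that the selling probabilities are separable or the number of slots is fixed (Theorem 1). The benchmark is the optimal fully adaptive Bayesian mechanism. Truthful reporting exactly maximizes each advertiser's expected utility, whatever the others report. We also show that no such scheme exists for unrestricted instances unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 2).

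The main step is structural. At a small loss, the website needs to plan around the individual sales of only a constant number of advertisers, and needs to check on them only a constant number of times. Every other advertiser is unlikely to sell, can be served during a short opening phase, or belongs to a large pool whose total sales are predictable. This gives one linear program that approximates the scheduling problem, and whose feasible region does not depend on the bids.

**Related Work.** The $q\nu$ rule is a myopic policy for a stochastic depletion problem, so it earns half of the optimum by a result of Chan and Farias [5]. The best earlier guarantee that we know for the present model is $1-1/e$. It follows from the greedy analysis of stochastic submodular maximization [3, 10], applied to each initial segment of the horizon. For a continuous-time, undiscounted relative of the scheduling problem, Dütting, Feldman and Molina [8] obtain the ratio $1-e^{1-e}\approx0.82$ against a clairvoyant benchmark. We know of no earlier approximation scheme for the multi-slot problem, even without incentive constraints.

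Decision trees of constant size underlie approximation schemes for stochastic knapsack and probing problems [4, 9, 16]. Here the tree must also coordinate an unbounded number of parallel slots, and the resulting allocation must be monotone. Our division of advertisers by time scale resembles Segev's treatment of departing customers [15].

We use several established tools: Myerson's theory [13], optimization over a bid-independent range of lotteries [6], the rounding of Shmoys and Tardos [17], and sampled payments [2]. The use of Bernoulli factories [11, 14] to obtain exact incentive compatibility is due to Dughmi et al. [7]. Teng and Yang [18] give a cut-based hardness proof for online stochastic matching that is similar in spirit to ours.

**Paper structure.** Section 2 gives the model. Section 3 characterizes the optimal revenue and states the main theorem. Section 4 constructs the mechanism, and Section 5 treats unrestricted instances. Section 6 concludes. All proofs are in Appendix A.

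## 2. THE MULTI-SLOT AUCTION

### 2.1 Model

There are $N$ bidders, $K$ slots, periods $m=0,\dots,M-1$, and a discount factor $\delta\in(0,1]$.

**Values.** Bidder $i$ has a private value $t_i$ for selling its item. The values are independent. Each $t_i$ has a distribution function $F_i$ with a positive continuous density $f_i$ on an interval $[\underline t_i,\overline t_i]\subset[0,\infty)$.

**Selling Probabilities.** In each period the website chooses an *assignment*, which is a matching between slots and bidders who have not yet sold. Bidder $i$, when displayed in slot $k$, sells with a known probability $q_{ik}$. Given the assignment, the outcomes are independent of each other and of the past. The website observes all sales.

We write $q_i=\max_kq_{ik}$ and discard bidders with $q_i=0$. The probabilities are *separable* if $q_{ik}=q_iw_k$, where $1=w_1\ge\dots\ge w_K\ge0$.

**Policies.** A *policy* $\pi$ chooses assignments using the history and private randomness. Let $k_i(m)$ be the slot in which $i$ is displayed in period $m$. If $i$ is not displayed, set $k_i(m)=0$, with $q_{i0}=0$. The *allocation* of $\pi$ is the vector of discounted selling probabilities

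$$y_i(\pi)=\mathbb E\sum_{m=0}^{M-1}\delta^m q_{i,k_i(m)}.\tag{1}$$

Let $\mathcal Y(q,M)$ be the set of all allocations. It is a polytope, since every policy is a mixture of finitely many deterministic ones.

### 2.2 Mechanisms and Utilities

Bidders report their values once, at the start. A mechanism maps the reports $t$ to a policy, with allocation $y(t)$, and to expected discounted payments $x(t)$. A bidder's utility is its true value times $y_i$, minus $x_i$.

A mechanism is *feasible* if it is Bayesian incentive compatible and interim individually rational. Let $\mathrm{Rev}^*$ be the optimal expected revenue of a feasible mechanism.

A mechanism is *truthful in expectation* if, for all reports of the other bidders, a truthful report maximizes a bidder's utility and makes it nonnegative. Here expectations are taken only over the sales and the mechanism's own randomness. Such a mechanism is feasible.

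For running times, $q$ and $\delta$ are rational. We assume that the mechanism can draw a uniform point from an interval and can evaluate the weights $\psi_i$ defined below. "Polynomial" means polynomial in $N$, $K$, $M$ and the binary lengths of $q$, $\delta$ and the evaluated weights. Only the leading $O(\log(1/\varepsilon))$ significant digits of each weight are used.

## 3. CHARACTERIZATION OF THE OPTIMAL MECHANISM

Let $\bar\nu_i$ be the ironed version of the virtual valuation $\nu_i(t_i)=t_i-(1-F_i(t_i))/f_i(t_i)$. It is nondecreasing. Since utilities are linear in $y_i$, the following results of Myerson [13] apply.

- A feasible mechanism has revenue at most $\mathbb E\sum_i\bar\nu_i(t_i)y_i(t)$.
- Suppose that $y_i$ is nondecreasing in $t_i$ and depends on $t_i$ only through $\bar\nu_i(t_i)$. Then the payments

$$x_i(t)=t_iy_i(t)-\int_{\underline t_i}^{t_i}y_i(s,t_{-i})\,ds\tag{2}$$

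make the mechanism truthful in expectation, and its revenue equals the above bound.

We call $\psi_i=\max\{\bar\nu_i(t_i),0\}$ the *weight* of bidder $i$. The first result gives

$$\mathrm{Rev}^*\le\mathbb E\max_{y\in\mathcal Y(q,M)}\psi\cdot y.\tag{3}$$

Monotonicity will come from a standard observation.

**LEMMA 1.** *Let $y$ and $y'$ maximize $\psi\cdot y$ and $\psi'\cdot y$, respectively, over the same subset of $\mathbb R^N$. If $\psi,\psi'\in\mathbb R^N$ differ only in that $\psi_i<\psi_i'$, then $y_i\le y_i'$.*

When the $\nu_i$ are strictly increasing, Lemma 1 shows that the optimal dynamic program always satisfies the monotonicity condition left open in [12, Section 6.2]. The remaining difficulty is computational.

The $q\nu$ rule does not remove this difficulty. Take $K=M=2$, $\delta=1$ and $w_1=w_2=1$. Let two bidders have $q_i=\nu_i=1$, and let a third have $q_3=\zeta$ and $q_3\nu_3=1-\zeta$. The $q\nu$ rule obtains virtual surplus $3-\zeta$. Giving the third bidder a slot in both periods obtains $2+(1-\zeta)(2-\zeta)$. As $\zeta\to0$, the rule loses a quarter of the optimum.

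Our main result is the following.

**THEOREM 1.** *Let $\varepsilon\in(0,1)$, and suppose that either*

*(i) the selling probabilities are separable, with $K$ arbitrary, or*

*(ii) $K$ is fixed, with the selling probabilities arbitrary.*

*Then there is a mechanism that is truthful in expectation and has expected revenue at least $(1-\varepsilon)\mathrm{Rev}^*$. Its assignments and payments are computed in expected time $C$ times a polynomial of absolute degree. The constant $C$ depends only on $\varepsilon$ in case (i), and only on $\varepsilon$ and $K$ in case (ii).*

## 4. A NEAR-OPTIMAL MECHANISM

From now on, $\varepsilon\le1/20$ and $1/\varepsilon$ is an integer. We prove the guarantee $1-16\varepsilon$, which gives Theorem 1 after rescaling $\varepsilon$.

### 4.1 Layered Instances

Both cases of the theorem reduce to one family of instances.

**DEFINITION 4.1.** *An instance is $D$-layered if*

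- *$\delta^{M-1}>\varepsilon$;*
- *every $q_i$ equals $(1-\varepsilon)^j$ for some integer $j\ge1$;*
- *for each $j$, at most $D$ distinct rows $(q_{ik})_k$ have maximum $(1-\varepsilon)^j$.*

**LEMMA 2.** *One can compute in polynomial time a $D$-layered instance $(q',M')$ with $q'\le q$ entrywise, $M'\le M$, and*
$$(1-3\varepsilon)\,\mathcal Y(q,M)\subseteq\mathcal Y(q',M').$$
*One may take $D=1$ in case (i) and $D=\lceil3+\varepsilon^{-1}\ln(K/\varepsilon)\rceil^K$ in case (ii). Every policy for $(q',M')$ can be run in the original instance with the same allocation.*

In Sections 4.2 and 4.3, $(q,M)$ denotes a $D$-layered instance.

### 4.2 Definitions and Notations

We use the following constants, which depend only on $\varepsilon$ and $D$:

$$R=\varepsilon^{-5},\quad B=\frac{2RD}{\varepsilon^4},\quad c=\frac{RDB}{\varepsilon^2},\quad \eta=\frac{\varepsilon^3}{12Bc},\quad T_0=\frac{2B}{\eta^3},\quad\gamma=\frac{\varepsilon^2\eta}{cT_0}.$$

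**Ranks.** A *class* consists of all bidders with a given row of $q$. A class of $n$ bidders has *ranks* $1,\dots,n$, each of which inherits this row. The bids will determine which bidder holds which rank. Nothing else in Sections 4.2 and 4.3 depends on the bids.

- If $q_iM\le\varepsilon$, all ranks of the class are *slow*.
- If $\varepsilon<q_iM\le B$, its first $\min\{n,R\}$ ranks are *critical*.
- If $q_iM>B$, its first $\min\{n,R\}$ ranks are *express*.

In the last two cases, the remaining ranks are cut into consecutive *pools*. The pool that follows rank $r$ has $\lceil\varepsilon r\rceil$ ranks. We complete the last pool with dummy ranks, whose outcomes are simulated. Thus every pool $b$ has size $n_b\ge\varepsilon^{-4}$, and there are at most $2N$ ranks in total.

A *unit* is a slow rank, a critical rank or a pool. Unit $a$ has a row $(q_{ak})_k$ and consists of $n_a$ ranks.

**Epochs.** We reserve the first $M_1=\lfloor\varepsilon^2M\rfloor$ periods for the express ranks. The other $H=M-M_1$ periods are renumbered $0,\dots,H-1$. They are cut into $T$ consecutive *epochs* of length $L$, the last possibly shorter, where

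$$L=1\ \text{ if }M\le T_0,\qquad L=\lfloor\eta M/B\rfloor\ \text{ otherwise}.$$

**DEFINITION 4.2.** *A node $u$ of depth $e\in\{0,\dots,T-1\}$ is a sequence of $e$ disjoint sets of critical ranks. These are the ranks retired in epochs $0,\dots,e-1$. A blueprint $\theta$ specifies a number $\theta_i(u)\in\{0,\gamma,2\gamma,\dots,1\}$ for every node $u$ and critical rank $i$, with $\theta_i(u)=0$ if $i$ is already retired at $u$.*

A blueprint defines a random path of nodes, starting from the empty sequence. At node $u$, each rank $i$ retires independently with probability $\theta_i(u)$. Let $P_\theta(u)$ be the probability that the path visits $u$. Let $I(u)$ be the set of periods in the epoch of $u$, and let $m(u)$ be the first of them.

There are at most $c$ critical ranks and at most $T_0$ epochs (see Appendix A). Hence the numbers of nodes and blueprints are bounded in terms of $\varepsilon$ and $D$.

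### 4.3 The Linear Program

A *plan* for $\theta$ consists of numbers $p_{ak}(u,m)\ge0$ for all units $a$, slots $k$, nodes $u$ and periods $m\in I(u)$. They represent the probability of giving slot $k$ to unit $a$. For a pool $b$, put

$$s_b(u,m)=\sum_kp_{bk}(u,m),\qquad h_b(u,m)=\sum_{m'<m}\sum_kq_{bk}\,p_{bk}(u_{m'},m'),$$

where $u_{m'}$ is the node on the path to $u$ whose epoch contains $m'$. Thus $s_b$ counts the pool's current slots, and $h_b$ is its planned number of earlier sales. For all $u$ and $m\in I(u)$, a plan must satisfy

$$\sum_ap_{ak}(u,m)\le1\quad\text{for every slot }k,\tag{4}$$

$$\sum_kp_{ik}(u,m)\le1\quad\text{for every slow or critical rank }i,\tag{5}$$

$$s_b(u,m)+h_b(u,m)\le(1+\varepsilon)n_b\quad\text{for every pool }b.\tag{6}$$

It must also give each critical rank $i$ enough exposure at every node:

$$\sum_{m\in I(u)}\sum_kq_{ik}\,p_{ik}(u,m)\ge\theta_i(u)-\gamma\qquad\text{if }L>1,\tag{7}$$

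$$\sum_{k:\,q_{ik}\ge\theta_i(u)-\gamma}p_{ik}(u,m(u))=1\qquad\text{if }L=1\text{ and }\theta_i(u)>\gamma.\tag{8}$$

The *yield* $g(\theta,p)$ of a plan is the following vector, indexed by ranks:

$$g_i=\begin{cases}
1,&i\text{ express},\\[2pt]
2\eta+\sum_uP_\theta(u)\,\delta^{m(u)}\theta_i(u),&i\text{ critical},\\[2pt]
n_a^{-1}\sum_uP_\theta(u)\sum_{m\in I(u)}\delta^m\sum_kq_{ak}\,p_{ak}(u,m),&i\text{ in any other unit }a.
\end{cases}$$

**DEFINITION 4.3.** *$Q$ is the set of nonnegative vectors $z$, indexed by ranks, that are nonincreasing within each class and are bounded above by a convex combination of yields.*

For fixed $\theta$, the constraints and the yield are affine in $p$. Introduce coefficients $\lambda_\theta\ge0$ that sum to one, and use the products $\lambda_\theta p$ as variables, with one copy of $p$ for each blueprint. Multiplying (4)–(8) by $\lambda_\theta$ then describes $Q$ by a single linear program. When $\lambda_\theta=0$, constraint (4) forces the corresponding variables to vanish. The size of the program is a polynomial times a function of $\varepsilon$ and $D$.

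The next two lemmas show that $Q$ is nearly as good as the set of all allocations, and that its points can nearly be attained.

**LEMMA 3.** *Let $\psi\ge0$. Rank the bidders of each class in nonincreasing order of weight, and give weight zero to the dummy ranks. Then*
$$\max_{z\in Q}\psi\cdot z\ge(1-5\varepsilon)\max_{y\in\mathcal Y(q,M)}\psi\cdot y.$$

**LEMMA 4.** *Given $z\in Q$ and a corresponding solution of the linear program, there is a policy that gives each rank $i$ an allocation of at least $(1-6\varepsilon)z_i$. Its expected running time is polynomial in the sizes of the program and the solution.*

For incentive purposes, a lower bound on the allocation is not enough. The next lemma turns it into an equality.

**LEMMA 5.** *Given a policy $\pi$ and a rational vector $y$ with $0\le y\le y(\pi)$, one can run a policy whose allocation is exactly $(1-\varepsilon)y$. This takes an expected $O(N^3M^2/\varepsilon^2)$ simulations of $\pi$.*

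### 4.4 Allocation and Payments

Given the reports $t$, the mechanism proceeds as follows.

1. Form the layered instance of Lemma 2 and its polytope $Q$.
2. Round each weight $\psi_i$ down to its leading $\lceil\log_2(1/\varepsilon)\rceil+1$ significant binary digits, obtaining $\hat\psi_i$. Rank each class by nonincreasing $\hat\psi_i$, breaking ties by index. Let $r(i)$ be the rank of bidder $i$.
3. Use a deterministic linear programming algorithm to maximize $\sum_i\hat\psi_iz_{r(i)}$ over $z\in Q$.
4. Set $Y_i(t)=(1-\varepsilon)(1-6\varepsilon)z_{r(i)}$ if $\psi_i>0$, and $Y_i(t)=0$ otherwise. Use Lemmas 4 and 5 to implement exactly this allocation.
5. Draw $t_i'$ uniformly from $[\underline t_i,t_i]$. At the start of the auction, charge bidder $i$ the one-shot payment
$$t_iY_i(t)-(t_i-\underline t_i)\,Y_i(t_i',t_{-i}).\tag{9}$$

## 5. GENERAL SELLING PROBABILITIES

The two alternative assumptions of Theorem 1 cannot both be removed.

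**THEOREM 2.** *There is a constant $\xi>0$ such that, when $K$ is part of the input and separability is not required, it is NP-hard to approximate $\mathrm{Rev}^*$ within a factor $1-\xi$. This holds even if $M=2$, $\delta=1/24$, all $q_{ik}$ lie in $\{0,\frac18,\frac14,\frac12,1\}$, and all values are uniform on $[1,1+\xi]$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no feasible mechanism that can be simulated in expected polynomial time earns $(1-\xi)\mathrm{Rev}^*$ on all these instances.*

## 6. CONCLUSION

With separable selling probabilities or a fixed number of slots, the optimal dynamic auction can be approximated to any fixed accuracy by an expected polynomial-time mechanism that is truthful in expectation. Without either assumption, some constant loss is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The constant in our running time is very large. In the separable case, our bound is doubly exponential in a power of $1/\varepsilon$. We do not know whether a polynomial dependence on $1/\varepsilon$ is possible. Our reductions also use the fact that selling probabilities are constant over time, and we leave the time-varying problem open.

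## APPENDIX

## A. PROOFS

We repeatedly let one policy *simulate* another policy $\pi$. A display prescribed by $\pi$ is either carried out or replaced by a private coin with the same selling probability. A bidder who sells in the simulation is never displayed again. The simulated run then has the law of $\pi$.

In particular, we can decide at the start to simulate all displays of bidder $i$, with any chosen probability. This scales down $y_i$ and leaves the other coordinates unchanged. Hence $\mathcal Y(q,M)$ is downward closed in $\mathbb R_+^N$.

**Proof of Lemma 1.** Add the inequalities $\psi\cdot y\ge\psi\cdot y'$ and $\psi'\cdot y'\ge\psi'\cdot y$. This gives $(\psi_i'-\psi_i)(y_i'-y_i)\ge0$. □

**Proof of Lemma 2.** We use three operations. After each, the new set of allocations contains $1-\varepsilon$ times the old one.

*(a) Truncating the horizon.* Let $M'$ be the least positive integer below $M$ with $\delta^{M'}\le\varepsilon$. If there is none, let $M'=M$. In either case $\delta^{M'-1}>\varepsilon$.

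Suppose that $M'<M$. Split a policy into windows of $M'$ periods, and write its allocation as $y=\sum_{j\ge0}\delta^{jM'}y^{(j)}$. Each $y^{(j)}$ lies in $\mathcal Y(q,M')$: simulate the first $j$ windows and carry out the next one. The numbers $(1-\varepsilon)\delta^{jM'}$ sum to at most one, so convexity gives $(1-\varepsilon)y\in\mathcal Y(q,M')$.

*(b) Deleting small entries, in case (ii) only.* Set to zero every entry with $q_{ik}<(\varepsilon/K)q_i$. Call a display *weak* if it uses such an entry.

Simulate a policy for the old instance. In each period, mark every weak display independently with probability $q_{ik}/q_i$. Its simulated outcome is a sale if it is marked and an independent coin of bias $q_i$ shows heads.

If no display is marked, carry out all displays that are not weak. Otherwise, display only the marked bidder of least index, in its best slot, and use the real outcome as its coin. Simulate all remaining outcomes.

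For any given display, the probability that some other display is marked is at most $\varepsilon$. Each prescribed display therefore produces a real sale with probability at least $(1-\varepsilon)q_{ik}$.

*(c) Rounding.* Round a positive probability down to the largest number $(1-\varepsilon)^j$, $j\ge1$, that does not exceed it. In case (i), round each $q_i$ and keep the $w_k$. In case (ii), round every nonzero entry. The result satisfies $(1-\varepsilon)q\le q'\le q$.

To simulate an old policy, carry out its displays. After a real failure, declare a simulated sale with probability $(q_{ik}-q'_{ik})/(1-q'_{ik})$. Each display retains a $1-\varepsilon$ fraction of its real selling probability.

In case (i), a row is now determined by its maximum, so $D=1$. In case (ii), each nonzero entry is at least $(1-\varepsilon)\varepsilon/K$ times the maximum of its row. Given that maximum, an entry has at most $3+\varepsilon^{-1}\ln(K/\varepsilon)$ possible values, including zero. This gives the stated $D$.

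Finally, to run a policy for $q'$ under $q$, carry out each display with probability $q'_{ik}/q_{ik}$, and otherwise treat it as a failure. □

**Bounds on the parameters.** The next two proofs use the following facts.

- **(F1)** There are at most $c$ critical ranks. Indeed, at most $1+\varepsilon^{-1}\ln(B/\varepsilon)\le B/\varepsilon^2$ powers of $1-\varepsilon$ lie in $(\varepsilon/M,B/M]$, and each accounts for at most $RD$ critical ranks.
- **(F2)** If $M>T_0$, then $L\ge\eta M/(2B)\ge\eta^{-2}$. In this case $T\le2B/\eta$, and $Lq_i\le\eta$ for every critical $i$. In all cases $T\le T_0$, so $T\gamma\le\eta$ and $cT\gamma\le\varepsilon^2$.
- **(F3)** Both $\delta^{M_1}$ and $\delta^{L-1}$ are at least $1-\varepsilon$. Indeed, $L-1\le M_1\le2\varepsilon^2(M-1)$, and so $\delta^{M_1}\ge\varepsilon^{2\varepsilon^2}\ge1-2\varepsilon^2\ln(1/\varepsilon)\ge1-\varepsilon$.
- **(F4)** The sum of $1/q_i$ over the express ranks is at most $\varepsilon M_1$. A geometric series bounds this sum by $RDM/(\varepsilon B)=\varepsilon^3M/2$. If an express rank exists, then $M>B$, which gives $M_1\ge\varepsilon^2M/2$.

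**Proof of Lemma 3.** We turn an arbitrary policy into a distribution over blueprints and plans.

*Step 1: shortening and sorting.* Let $y^*$ maximize $\psi\cdot y$ over $\mathcal Y(q,M)$, and take a policy that attains it. Choose $H$ of its $M$ periods uniformly at random. Carry these out consecutively, and simulate the others. No chosen period is delayed, and each period is chosen with probability $H/M\ge1-\varepsilon$. Thus $(1-\varepsilon)y^*\in\mathcal Y(q,H)$.

Extend this vector by zeros on the dummy ranks, and sort it within each class. Members of a class are interchangeable, so the sorted vector $y$ is the allocation of some $H$-period policy $\pi$. Since $\psi$ is also sorted,

$$\psi\cdot y\ge(1-\varepsilon)\,\psi\cdot y^*.\tag{10}$$

*Step 2: observing sales only between epochs.* We construct a scheduler that simulates $\pi$ and announces all assignments of an epoch at its start. Besides private randomness, it learns only which critical ranks really sold in each earlier epoch. All displays of other ranks are simulated.

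We will ensure that the simulated run has the law of $\pi$, and that every critical $i$ satisfies

$$\mathbb E\,V_i\ge y_i-2\eta.\tag{11}$$

Here $V_i=\delta^m$ if $i$ really sells in the epoch that starts at period $m$, and $V_i=0$ if it never really sells. For $L=1$, it suffices to carry out the displays of the critical ranks.

Suppose that $L>1$. We represent sales by thresholds. A display in slot $k$ adds $-\ln(1-q_{ik})$ to the cumulative hazard of $i$, and a sale occurs when this hazard first reaches an independent unit exponential threshold. By (F2), a critical rank gains at most $-L\ln(1-q_i)\le2\eta$ hazard in one epoch.

Let $Z_i'$ be the real threshold of critical rank $i$. We define its simulated threshold $Z_i$ as follows.

- With probability $1-e^{-2\eta}$, declare $i$ *lost*. Draw $Z_i$ privately from the unit exponential law conditioned on $[0,2\eta]$, and never really display $i$.
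- Otherwise, put $Z_i=Z_i'+2\eta$. Carry out the displays of $i$ until it really sells.

By memorylessness, the $Z_i$ are independent unit exponentials. The simulated run therefore has the law of $\pi$.

Suppose for the moment that the scheduler is told $Z_i'$ at the end of the epoch in which $i$ really sells. At the start of an epoch, it then knows $Z_i$ for each rank that is lost or has really sold. For any other critical rank, the real and simulated cumulative hazards have a common value $\Lambda_i<Z_i'$. Hence $Z_i>\Lambda_i+2\eta$, and this rank cannot sell in the simulation during the epoch. The scheduler can therefore simulate the whole epoch in advance.

The exact value of $Z_i'$ need not be told. Condition on the past, on the announced assignments, and on the set of ranks that sold in the epoch. The thresholds of those ranks are then independent exponentials restricted to known intervals. The scheduler can draw them privately without changing the law of the process.

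If $i$ is not lost and sells in the simulation, it has really sold in an earlier epoch. It is lost with probability at most $2\eta$. This proves (11).

*Step 3: cutting off pools.* Fix a pool $b$, and write $n=n_b$ and $y(b)=\sum_{i\in b}y_i$. In the simulated run, let $S(m)$ be the pool's number of sales before period $m$. Let $h(m)$ be the sum of the selling probabilities of its displays before $m$.

The process $h-S$ is a martingale in the filtration of that run. The conditional variance of each increment is at most the conditional expected number of sales. Since every $\delta^m$ exceeds $\varepsilon$,

$$\mathbb E\,(h(H)-S(H))^2\le\mathbb E\,h(H)\le y(b)/\varepsilon.$$

Let $\sigma_b$ be the first period with $h(m)-S(m)>\varepsilon n$, or $H$ if there is none. Kolmogorov's maximal inequality gives $\Pr(\sigma_b<H)\le y(b)/(\varepsilon^3n^2)$. The displays made from period $\sigma_b$ onward produce at most $n$ sales. Their contribution to $y(b)$ is therefore at most

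$$n\Pr(\sigma_b<H)\le\frac{y(b)}{\varepsilon^3n}\le\varepsilon\,y(b).\tag{12}$$

We will leave these displays out of the plan. The simulation itself is unchanged.

*Step 4: extracting a blueprint and a plan.* Fix all private randomness $\omega$ of the scheduler, and regard a critical rank as retired once it really sells. The announcements are now a function of the node.

Set $p_{ak}(u,m)=1$ if the announcement gives slot $k$ in period $m$ to one of the following:

- the slow rank $a$;
- a member of the pool $a$, with $m<\sigma_a$;
- the critical rank $a$, which is neither lost nor retired at $u$.

Set all other entries to zero. At nodes that have probability zero given $\omega$, use the empty assignment.

Constraints (4) and (5) clearly hold. For $m<\sigma_b$, the pool uses at most $n_b-S(m)$ slots, so
$$s_b+h_b\le n_b-S(m)+h(m)\le(1+\varepsilon)n_b.$$
In one period, $h_b$ increases by at most $s_b$. Thus (6) also holds after the cutoff and at nodes of probability zero, where $s_b=0$.

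For critical $i$, let
$$\varphi_i(u)=1-\prod_{m\in I(u)}\Big(1-\sum_kq_{ik}\,p_{ik}(u,m)\Big).$$
Given $\omega$, the ranks retire at $u$ independently with these probabilities. Write $P_\varphi$ for the resulting node probabilities.

Round $\varphi_i(u)$ up to a multiple of $\gamma$, and call the result $\theta_i(u)$. Then $\theta$ is a blueprint. The union bound gives (7). If $L=1$ and $\theta_i(u)>\gamma$, then $i$ has a slot $k$ with $q_{ik}=\varphi_i(u)\ge\theta_i(u)-\gamma$, which gives (8). So $p$ is a plan for $\theta$.

We have $\varphi_i(u)\le1-\varepsilon$, by Definition 4.1 if $L=1$ and by (F2) otherwise. It follows that $1-\theta_i(u)\ge(1-\gamma/\varepsilon)(1-\varphi_i(u))$. Since also $\theta\ge\varphi$,

$$P_\theta(u)\ge(1-\gamma/\varepsilon)^{cT}P_\varphi(u)\ge(1-\varepsilon)P_\varphi(u)\quad\text{for every }u.\tag{13}$$

*Step 5: averaging.* The vector $\bar g=\mathbb E_\omega\,g(\theta,p)$ is a convex combination of yields. Let $\bar y$ be obtained from $y$ by averaging within each pool. We compare the two vectors rank by rank.

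- For express ranks, $\bar g_i=1\ge y_i$.
- For critical ranks, (11) and (13) give $\bar g_i\ge2\eta+(1-\varepsilon)(y_i-2\eta)\ge(1-\varepsilon)y_i$.
- For slow ranks, (1) and (13) give $\bar g_i\ge(1-\varepsilon)y_i$.
- For ranks in pools, (1), (12) and (13) give $\bar g_i\ge(1-\varepsilon)^2\bar y_i$.

The vector $\bar y$ is nonincreasing within each class. Hence $(1-\varepsilon)^2\bar y\in Q$.

It remains to bound the loss from averaging. Within a class, let rank $\ell$ lie in the pool that follows rank $r$. Then $\ell\le(1+2\varepsilon)r$. Since $y$ is sorted,

$$\sum_{j\le\ell}\bar y_j\ge\sum_{j\le r}y_j\ge\frac r\ell\sum_{j\le\ell}y_j\ge(1-2\varepsilon)\sum_{j\le\ell}y_j.$$

For ranks outside pools, the two prefix sums are equal. The weights are nonnegative and sorted, so summation by parts gives $\psi\cdot\bar y\ge(1-2\varepsilon)\psi\cdot y$. Together with (10), this yields the factor $(1-\varepsilon)^3(1-2\varepsilon)\ge1-5\varepsilon$. □

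**Proof of Lemma 4.** Draw a pair $(\theta,p)$ with the probabilities $\lambda_\theta$. It suffices to obtain an allocation of at least $(1-6\varepsilon)g$, where $g=g(\theta,p)$.

*Express ranks.* During the first $M_1$ periods, serve the express ranks one at a time, each in its best slot until it sells. By (F4) and Markov's inequality, all of them sell within this phase with probability at least $1-\varepsilon$. By (F3), each receives allocation at least $(1-\varepsilon)^2$. The phase delays all other ranks by $M_1$ periods, which multiplies their allocations by $\delta^{M_1}\ge1-\varepsilon$.

*Drawing assignments.* Multiply all pool entries of $p$ by $1-3\varepsilon$. For the rest of the proof, $s_b$ and $h_b$ refer to these scaled entries, while $g$ remains the original yield. By (6),

$$s_b+h_b\le(1-2\varepsilon)n_b.\tag{14}$$

For each $(u,m)$, we split the pools as in [17]. List the fractional slots of pool $b$ by nonincreasing $q_{bk}$, and cut the list into consecutive pieces of mass one. The last piece may have smaller mass.

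By (4) and (5), the pieces, the slow ranks and the critical ranks form a fractional bipartite matching with the slots. Birkhoff's decomposition writes it, in polynomial time, as a lottery over matchings. Every row of mass one is matched in each outcome of this lottery.

Pool $b$ receives at most $\lceil s_b\rceil$ slots. Let $U$ be the sum of $q_{bk}$ over these slots. Let $q_j^+$ and $q_j^-$ be the largest and smallest selling probabilities in piece $j$, where $q_j^-=0$ if the piece has mass below one. Then $q_j^-\ge q_{j+1}^+$, so $\sum_j(q_j^+-q_j^-)\le1$. With $A=\sum_jq_j^-\ge0$, we always have $A\le U\le A+1$. Therefore

$$\operatorname{Var}U\le\mathbb E(U-A)^2\le\mathbb E(U-A)\le\mathbb EU.\tag{15}$$

On reaching node $u$, the policy draws the matchings of all periods in $I(u)$ independently from these lotteries.

*Critical ranks.* Consider an unretired critical rank $i$. Let $\varphi$ be its probability of selling during the epoch if it is displayed according to the drawn matchings.

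- If $\varphi>\theta_i(u)$, use its displays with probability $\theta_i(u)/\varphi$, and otherwise omit all of them. Retire it if it sells.
- If $\varphi\le\theta_i(u)$, use its displays. Retire it if it sells. If it does not sell, retire it with probability $(\theta_i(u)-\varphi)/(1-\varphi)$.

A rank that has sold or retired is not displayed again. The retirements determine the next node.

Given the past, the drawn matchings and the outcomes of all other units, the critical ranks retire independently with probabilities exactly $\theta_i(u)$. The path of nodes therefore has law $P_\theta$. Moreover, *conditionally on the entire path*, the matchings are independent with their prescribed laws, and the sale coins of the other units retain their laws.

At node $u$, rank $i$ sells with probability $\mathbb E\min\{\varphi,\theta_i(u)\}$. If $L=1$, this is at least $\theta_i(u)-\gamma$, by (8).

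If $L>1$, let $U'\le\eta$ be the sum of the rank's selling probabilities in the drawn matchings. By (7), $\mathbb EU'\ge\theta_i(u)-\gamma$. By independence and (F2), $\operatorname{Var}U'\le Lq_i^2\le\eta^2/L\le\eta^4$. Also $\varphi\ge U'-(U')^2/2\ge U'-\eta^2/2$. Hence

$$\mathbb E\min\{\varphi,\theta_i(u)\}\ge\theta_i(u)-\gamma-\mathbb E|U'-\mathbb EU'|-\tfrac12\eta^2\ge\theta_i(u)-\gamma-\tfrac32\eta^2.$$

In either case, (F2) shows that the errors along a path sum to at most $\eta+3B\eta\le4B\eta$. We account for discounting in the opening phase and within an epoch by (F3). The allocation of $i$ is then at least

$$(1-\varepsilon)^2(g_i-2\eta-4B\eta)\ge(1-2\varepsilon)g_i-6B\eta.\tag{16}$$

*Slow ranks.* Display a slow rank whenever it is matched and has not sold. Given the path and the matchings, it is unsold in any given period with probability at least $1-q_iM\ge1-\varepsilon$. Its allocation is at least $(1-\varepsilon)^2g_i$.

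*Pools.* If a pool has enough unsold members to fill its slots, fill them with uniformly chosen distinct unsold members. Otherwise, leave its slots empty.

Condition on the path. To every slot $k$ given to pool $b$ in any period, attach an independent coin of bias $q_{bk}$. This coin determines the outcome if the slot is filled. Let $S$ count the heads before period $m$, including those of empty slots. Then $S$ bounds the number of earlier sales, and $\mathbb ES=h_b$.

In one period, the number of heads has variance at most $\mathbb EU+\operatorname{Var}U\le2\,\mathbb EU$, by (15). Different periods are independent, so $\operatorname{Var}S\le2h_b\le2n_b$. Chebyshev's inequality gives

$$\Pr(S>h_b+\varepsilon n_b)\le\frac2{\varepsilon^2n_b}\le\varepsilon.$$

Outside this event, (14) shows that at least $s_b+\varepsilon n_b\ge\lceil s_b\rceil$ members are unsold, so all slots of the pool are filled. The event is independent of the matching of period $m$. The pool therefore realizes at least a $1-\varepsilon$ fraction of its scaled planned sales in every period. By symmetry, each member has allocation at least $(1-\varepsilon)^2(1-3\varepsilon)g_i\ge(1-5\varepsilon)g_i$.

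*Removing the additive error.* Run the above policy with probability $1-\varepsilon$. With probability $\varepsilon$, choose a uniformly random critical rank, if one exists, and display it in its best slot until it sells or all $M$ periods have passed.

Since $q_iM>\varepsilon$ and $\delta^{M-1}>\varepsilon$, this alternative contributes at least
$$\frac\varepsilon c\cdot\varepsilon\,(1-e^{-\varepsilon})\ge\frac{\varepsilon^3}{2c}=6B\eta$$
to each critical rank. This covers the additive term in (16). Every rank now receives at least $(1-6\varepsilon)g_i$. □

**Proof of Lemma 5.** We use the following case of [11, Theorem 1]. Given $\kappa\in(0,1)$ and a coin of unknown bias $\mu$ with $2\mu\le1-\kappa$, one can generate a coin of bias exactly $2\mu$, using at most $19/\kappa$ flips in expectation.

Let $\pi'$ run $\pi$ with probability $1-\varepsilon$. Otherwise, it displays a uniformly random bidder in that bidder's best slot in period $0$, and then stops. For bidder $i$, put

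$$\alpha=\frac{(1-\varepsilon)y_i}{Mq_i},\qquad\beta=\frac{y_i(\pi')}{Mq_i},\qquad\kappa=\frac\varepsilon{NM}.$$

The number $\alpha$ is known, and $\alpha+\kappa\le\beta\le1$. By (1), we can flip a coin of bias $\beta$: simulate $\pi'$, choose a uniform period $m$, and return heads with probability $\delta^mq_{i,k_i(m)}/q_i$.

A fair mixture of an $\alpha$-coin and a reversed $\beta$-coin has bias $(1-\beta+\alpha)/2$. Doubling this bias by the cited theorem and reversing the result gives a coin of bias $\beta-\alpha$.

Now repeatedly choose between the $\alpha$-coin and the $(\beta-\alpha)$-coin with equal probabilities, and flip the chosen coin, until heads appears. This is the Bernoulli race of [7]. It lasts $2/\beta\le2/\kappa$ rounds in expectation, and the $\alpha$-coin wins with probability $\alpha/\beta$.

Run an independent race for each bidder. Then start a fresh run of $\pi'$. Carry out the displays of the bidders whose $\alpha$-coins won, and simulate the others. Bidder $i$ has allocation $(\alpha/\beta)y_i(\pi')=(1-\varepsilon)y_i$. The races use at most $38N/\kappa^2$ simulations in expectation. □

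**Proof of Theorem 1.** Let $\mathcal R$ be the set of vectors $(z_{\rho(i)})_i$, where $z\in Q$ and $\rho$ places the bidders in distinct ranks of their own classes. This set does not depend on the reports.

Every $z\in Q$ is sorted within classes. By the rearrangement inequality, the placement $r$ of Step 2 maximizes $\sum_i\hat\psi_iz_{\rho(i)}$ for every $z\in Q$. Steps 2 and 3 therefore maximize $\hat\psi\cdot y$ exactly over $\mathcal R$.

The vector $Y$ is a function of $\hat\psi$ alone. By Lemma 1, $Y_i$ is nondecreasing in $\hat\psi_i$; setting $Y_i=0$ at weight zero preserves this property. In turn, $\hat\psi_i$ is a nondecreasing function of $\bar\nu_i(t_i)$. Lemmas 2, 4 and 5 show that the allocation actually received is exactly $Y$.

The payment (9) lies between $0$ and $t_iY_i(t)$, and its expectation is (2). By Myerson's results, the mechanism is truthful in expectation and has revenue $\mathbb E\sum_i\bar\nu_i(t_i)Y_i(t)=\mathbb E[\psi\cdot Y]$.

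We have $(1-\varepsilon)\psi\le\hat\psi\le\psi$. For every vector of reports, Lemmas 2 and 3 thus give

$$\psi\cdot Y\ge(1-\varepsilon)^2(1-6\varepsilon)(1-5\varepsilon)(1-3\varepsilon)\max_{y\in\mathcal Y(q,M)}\psi\cdot y,$$

where $(q,M)$ is the original instance. The factor is at least $1-16\varepsilon$, and (3) gives the revenue guarantee.

The mechanism solves the linear program $N+1$ times, once for the allocation and once for each payment. It also runs or simulates the policy of Lemma 4 an expected polynomial number of times. This gives the stated running time. □

**Proof of Theorem 2.** It is NP-hard to approximate the maximum cut of a cubic graph within some constant factor below one [1]. Let $G$ be a cubic graph on $n$ vertices, and let $\mathrm{mc}(G)\ge3n/4$ be the size of its maximum cut.

*The instance.* For each vertex $v$, create six *regular bidders* and six *cycle slots*, both indexed by $\mathbb Z_6$. Bidder $j$ can use cycle slots $j$ and $j+1$. The selling probability is $1/4$ in even cycle slots and $1/8$ in odd ones.

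These bidders and slots form a cycle with exactly two perfect matchings. In one, the even bidders sell with probability $1/4$ and the odd bidders with probability $1/8$. In the other, these probabilities are exchanged.

Associate the pairs of bidders $\{0,1\}$, $\{2,3\}$, $\{4,5\}$ with the three edges at $v$. For each edge, create two *shared slots*. One can be used by the two even bidders associated with the edge, and the other by the two odd bidders. The selling probability in these slots is $1/2$.

Give each regular bidder a *private slot*, with selling probability $1/4$. Finally, give each private or shared slot its own *blocker*, a bidder who sells in that slot with probability one. All other selling probabilities are zero.

Let $W$ be the maximum expected discounted number of sales, for $M=2$ and $\delta=1/24$. It is attained by choosing a first assignment and then a maximum-weight matching of the remaining bidders. We may ignore displays with zero selling probability.

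*Canonical assignments.* Call a first assignment *canonical* if it displays all blockers and perfectly matches every cycle. We claim that some canonical assignment is optimal.

In an arbitrary first assignment, call a slot *defective* if it is an empty cycle slot, or a private or shared slot that does not hold its blocker. Suppose that $d$ slots are defective. Make the assignment canonical by displaying all blockers and rematching each cycle that contains a defective slot. The other cycles are already perfectly matched. Expected first-period sales increase by at least $d/8$.

Changing whether bidder $i$ remains changes the second-period optimum by at most $q_i$. Couple the outcomes of all bidders whose displays are unchanged. The expected second-period optimum then falls by at most $6\cdot\frac12=3$ for each rematched cycle, and by at most $1$ for each newly displayed blocker. The discounted loss is at most $3d\delta=d/8$. This proves the claim.

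*The value of a canonical assignment.* The choice of perfect matching at each vertex defines a cut of $G$, and every cut arises in this way. Expected first-period sales do not depend on the cut.

In the second period, all blockers have left. The optimum is $1/4$ for each remaining regular bidder, plus $1/4$ for each shared slot with at least one of its two regular bidders remaining. The expectation of the first term does not depend on the cut.

For an edge, add over its two shared slots the probability that both regular bidders of the slot have sold. The sum is $\frac1{16}+\frac1{64}=\frac5{64}$ if the edge is uncut, and $\frac2{32}=\frac4{64}$ if it is cut. Each cut edge therefore adds $\delta/256$ to the objective. We obtain

$$W=C_0\,n+\frac{\mathrm{mc}(G)}{6144},\qquad C_0=\frac{81}8+\frac1{24}\Big(\frac{39}{32}+\frac34-\frac{15}{512}\Big).\tag{17}$$

*From sales to revenue.* Let the values be uniform on $[1,1+\xi]$. Running a policy that attains $W$ and charging $y_i$ to each bidder $i$ is feasible. Conversely, individual rationality bounds revenue by expected welfare. Hence

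$$W\le\mathrm{Rev}^*\le(1+\xi)W.$$

By (17), a $(1-\xi)$-approximation of $\mathrm{Rev}^*$ determines $\mathrm{mc}(G)$ up to an additive error $O(\xi n)$. Since $\mathrm{mc}(G)\ge3n/4$, this is NP-hard for a sufficiently small constant $\xi$.

Finally, consider a feasible mechanism with revenue at least $(1-\xi)\mathrm{Rev}^*$. Its expected discounted number of sales lies between $\frac{1-\xi}{1+\xi}W$ and $W$. Every run has $O(n)$ sales, so repeated simulation estimates this expectation within $\xi n$ with probability at least $2/3$. This again determines $\mathrm{mc}(G)$ up to $O(\xi n)$. If the simulations take expected polynomial time, then $\mathrm{NP}\subseteq\mathrm{BPP}$. □
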